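# Interacting Particle Systems on Networks: the exact critical sample size for joint inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to infer jointly the weighted directed network and the interaction kernel of a system of $N$ agents in $\mathbb R^d$. Lang, Wang, Lu and Maggioni observed numerically that about $(N^2+p)/(NLd)$ trajectories of $L$ steps suffice when the kernel has $p$ unknown coefficients. We prove the exact form of this law for identifiability in deterministic systems. We assume that $N\ge\binom{d+2}2+2$ and that the kernels are radial and analytic, at least one having nonzero slope at the origin. For almost every network, kernel and choice of initial states, $M$ trajectories determine the system locally if and only if
$$MLNd\ \ge\ N(N-2)+p .$$
This holds for every time step and every division of the data into trajectories, both for the Euler scheme and for the exact flow observed without velocities. One more trajectory (Euler scheme) or one more observation at a generic time (exact flow) gives global uniqueness. No coercivity condition is assumed.

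For undirected networks the count fails. For $d\ge2$ and a known analytic radial kernel whose profile is not rational in the squared distance, we show that the exact number of snapshots is a covering number of the rigidity matroid.

## 1 Introduction

Many collective systems, from coupled oscillators to opinions in a society, are described by a network of influences and a law of pairwise interaction. Often neither is known. Before choosing an estimator, one must decide how many experiments to run and how long to observe each of them.

Lang, Wang, Lu and Maggioni [1] formulated this joint inference problem and drew two conclusions from their experiments [1, Section 4.3]. First, estimation becomes possible roughly when the scalar observations outnumber the unknowns. Second, successive states of one trajectory may be as useful as independent states. Their theory explains neither observation. Its bounds require at least of order $N^2+p^2$ trajectories, show no gain from their length, and assume a coercivity condition.

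The difficulty is that the data are strongly dependent. All $LNd$ measurements along a trajectory come from one initial state, and the states at which the system is probed are produced by the unknown system itself. We show that nevertheless each scalar measurement removes exactly one degree of freedom, until none is left.

### 1.1 Problem setup

Consider the deterministic model of [1],
$$\dot X^i=b_\theta(X)_i:=\sum_{j\ne i}a_{ij}\,\Phi(X^j-X^i),\qquad \Phi=\sum_{k=1}^pc_k\psi_k,\qquad i\in[N],\tag{1.1}$$
with state $X\in\mathbb R^{N\times d}$ and parameter $\theta=(\mathbf a,c)$. The admissible set $\mathcal M$ consists of the nonnegative matrices with zero diagonal whose rows have Euclidean norm one.

Dropping the sign constraint gives a product of spheres $\mathbb S\cong(S^{N-2})^N$, in which $\mathcal M$ has nonempty interior and null boundary. The connected analytic manifold $\Theta=\mathbb S\times\mathbb R^p$ has dimension
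$$D:=N(N-2)+p .$$

**Assumption 1.1.** We have $\psi_k(x)=f_k(|x|^2)\,x$, where $f_1,\dots,f_p$ are linearly independent real-analytic functions on an open interval containing $[0,\infty)$, not all zero at $0$. Moreover $N\ge\binom{d+2}2+2$, that is, $N\ge5,8,12$ for $d=1,2,3$.

Fix $\Delta t>0$ and initial states $\mathbf x=(x^1,\dots,x^M)$. We treat two kinds of data $X^m_l$, $0\le l\le L$, with $X_0^m=x^m$.

* **Euler data:** $X^m_{l+1}=X^m_l+\Delta t\,b_\theta(X_l^m)$. This is the noiseless case of the data model analyzed in [1]. For $L=1$ it amounts to snapshots of positions and velocities.
* **Exact data:** $X^m_l$ is the solution of (1.1) at time $l\Delta t$. Here we also assume that the $f_k$ are bounded on $[0,\infty)$, so that solutions are global.

In both cases the *data map*
$$\mathcal F_{\mathbf x}(\theta)=(X^m_l)_{m\in[M],\,l\in[L]}\in\mathbb R^{MLNd}$$
is analytic in $(\theta,\mathbf x)$.

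**Problem statement.** For which $M$ and $L$ does $\mathcal F_{\mathbf x}(\theta)$ determine $\theta$?

"Almost every" refers to the product of surface measure and Lebesgue measure. Our statements therefore hold, for almost every $\theta$, with probability one whenever the initial states have a joint density.

### 1.2 Main results: an exact count and its limits

1. Under Assumption 1.1, the differential of the data map has rank $\min\{D,MLNd\}$ almost everywhere (Theorem 2.1). In particular, $M$ and $L$ enter only through their product.
2. Under the same assumption, the critical sample size for generic local identifiability is
$$M_*=\Big\lceil\frac{N(N-2)+p}{NLd}\Big\rceil .$$
One further observation gives global uniqueness. For Euler data, the least squares estimator over a bounded parameter set is then stable under noise (Theorem 2.3).
3. For undirected networks, conservation laws invalidate the count. For $d\ge2$ and a known analytic radial kernel with non-rational profile, we find the exact number of snapshots for every graph (Theorem 2.6).

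These results concern the information in the data. We do not bound condition numbers or analyze an algorithm.

### 1.3 Related work

**Learning networks and kernels.** Coercivity conditions underlie the learning theory of interaction kernels [4]. The joint problem was introduced in [1] and extended to several types of agents in [2] and to local drifts in [3]. The guarantees there rest on coercivity or restricted isometry conditions and do not locate an exact threshold. Persistent excitation conditions for network reconstruction are given in [9].

**Counting experiments.** Sontag [5] proved that $2D+1$ generic experiments distinguish all distinguishable parameters of an analytic system. That bound is uniform in the parameter, but it credits each experiment with one equation. We credit it with all $LNd$, at almost every parameter. Passing from local to global identifiability with one more experiment is a known idea; see [6]. Generic observability theorems such as [7] perturb the system or the output within an unrestricted class, which is not possible in (1.1). For linear systems, identifiability from one trajectory is a Krylov condition [8].

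**Bilinear problems and interpolation.** Optimal counts for bilinear inverse problems are known for generic sensing matrices [10]. Ours are far from generic. Proving maximal rank by specialization, and letting interpolation points collide along a curve, are ideas from polynomial interpolation [11, 12]. The new ingredient is a specialization that can be realized by the dynamics.

**Rigidity.** Hao, Maggioni and Zhong [13] relate steady states of particle systems to equilibrium stresses. Representing a matroid union through a Laplace expansion is classical [14]. Kitson and Power [15] showed that rigidity in non-Euclidean $\ell_q$ planes is governed by unions of two spanning trees. This is a one-dimensional analogue of Theorem 2.6, for power kernels and two snapshots.

## 2 Theoretical guarantees

The proofs are in Appendices A and B.

### 2.1 The rank of the data map

**Theorem 2.1 (Maximal rank).** *Let Assumption 1.1 hold. For all $M,L\ge1$, every $\Delta t>0$ and both kinds of data,*
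$$\operatorname{rank}d\mathcal F_{\mathbf x}(\theta)=\min\{D,\ MLNd\}\qquad\text{for almost every }(\theta,\mathbf x)\in\Theta\times\mathbb R^{MNd}.$$

We deduce this from the most degenerate design, in which all observations collide at one instant of one trajectory. Let $X(t)$ solve (1.1) with $X(0)=x$. Put
$$V(t)=(\partial_\theta b_\theta)(X(t)):T_\theta\Theta\to\mathbb R^{Nd},\qquad J_n(\theta,x)=\big(V^{(l)}(0)\big)_{0\le l<n},$$
so that $J_n$ is an $nNd\times D$ matrix.

**Proposition 2.2 (Derivatives along one trajectory).** *Under Assumption 1.1, for every $n\ge1$ there is $(\theta,x)\in\Theta\times\mathbb R^{N\times d}$ with $\operatorname{rank}J_n(\theta,x)=\min\{D,nNd\}$.*

The proof separates the two unknowns by time scale. Near consensus, the dynamics becomes linear and the basis functions become monomials. We choose a network for which one configuration translates and slowly dilates, while the remaining modes are fast. The fast modes let the network account for the highest time derivatives. The dilation sweeps $Nd$ different distances, so the remaining derivatives give Hermite interpolation data for the kernel. These are independent by Descartes' rule of signs.

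### 2.2 Identifiability and well-posedness

**Theorem 2.3 (Critical sample size).** *Let Assumption 1.1 hold, and fix $M,L\ge1$ and $\Delta t>0$. For almost every $\theta\in\mathcal M\times\mathbb R^p$ and almost every $\mathbf x$, the following hold.*

1. *If $M<M_*$, then near $\theta$ the admissible parameters producing the same data form a manifold of dimension $D-MLNd>0$.*
2. *If $M\ge M_*$, the parameters producing the same data form a discrete set. Moreover, $|\theta'-\theta|\le C|\mathcal F_{\mathbf x}(\theta')-\mathcal F_{\mathbf x}(\theta)|$ for some $C$ and all $\theta'$ near $\theta$.*
3. *For exact data with $M\ge M_*$, also observe the first trajectory at a time $\tau>0$. For all but countably many $\tau$, the data determine $\theta$ uniquely in $\mathcal M\times\mathbb R^p$.*
4. *For Euler data with $M\ge M_*+1$, the data determine $\theta$ uniquely in $\mathcal M\times\mathbb R^p$. For each $R\ge|c|$ there is also a constant $C$ with the following property. If $|\widetilde X^m_l-X^m_l|\le\varepsilon\le1$ for all $l,m$, then every minimizer $\widehat\theta$ of*
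$$\theta'\longmapsto\sum_{m=1}^M\sum_{l=0}^{L-1}\big|\widetilde X^m_{l+1}-\widetilde X^m_l-\Delta t\,b_{\theta'}(\widetilde X^m_l)\big|^2$$
*over $\mathcal M\times\{|c'|\le R\}$ satisfies $|\widehat\theta-\theta|\le C\varepsilon$.*

*The constants may depend on the model, the design, $\theta$ and $\mathbf x$.*

The loss in part 4 is that of [1]. The perturbation is arbitrary, so it may come from observation noise or from a weak stochastic force. For comparison, the linear regression in the ORALS estimator of [1] is underdetermined until $MLd\ge(N-1)p$.

**Remark 2.4 (Unnormalized rows).** If the rows of $\mathbf a$ are unconstrained, there remains the scaling $(\mathbf a,c)\mapsto(s\mathbf a,c/s)$. Theorem 2.1 then holds with $D$ replaced by $N(N-1)+p-1$; see Appendix A.4.

**Example 2.5 (The count is not automatic).** In each case below, the rank formula fails for suitable large $M$ and $p$.

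* *Few agents.* For Euler data with $L=1$, the kernel enters through $M\binom N2$ values. The rank is at most $N(N-2)+M\binom N2$, and $\binom N2<Nd$ when $N\le2d$.
* *Non-radial kernels.* If $d\ge2$ and all $\psi_k$ take values in one line, the rank is at most $MLN$.
* *Special networks.* If $\mathbf a$ is symmetric, then $\sum_iX^i$ is conserved for every $c$. The rank at such a parameter is at most $N(N-2)+ML(N-1)d$.

### 2.3 Undirected networks

Now let the weights be symmetric, unnormalized and supported on a given edge set $E$. Let the kernel $\Phi(x)=f(|x|^2)x$ be known. A *snapshot* is a configuration of distinct points together with its velocities.

The rigidity matrix $\mathbf R(x)$ has one row for each edge $ij$, with $x_j-x_i$ in the block of agent $i$, $x_i-x_j$ in the block of agent $j$, and zeros elsewhere. A set of edges is *$d$-independent* if its rows are linearly independent for some $x\in\mathbb R^{N\times d}$. Let $\operatorname{arb}_d(E)$ be the least number of $d$-independent sets that cover $E$.

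**Theorem 2.6 (Snapshots of an undirected network).** *Let $d\ge2$, and let $f$ be real-analytic on $(0,\infty)$ and not a rational function. If $M\ge\operatorname{arb}_d(E)$, then for almost every choice of $M$ configurations the linear map from weights to velocities is injective. If $M<\operatorname{arb}_d(E)$, it is never injective. In the plane,*
$$\operatorname{arb}_2(E)=\max_{U\subset[N],\ |U|\ge2}\Big\lceil\frac{|E(U)|}{2|U|-3}\Big\rceil,\tag{2.1}$$
*where $E(U)$ is the set of edges with both ends in $U$.*

The $\binom N2$ distances in a large configuration satisfy many algebraic relations. The theorem holds because these do not produce multilinear relations among the values of the kernel. For $e=ij$, write $f_e(x)=f(|x_i-x_j|^2)$.

**Proposition 2.7 (Independence of kernel values).** *For $d$ and $f$ as in Theorem 2.6, the functions $\prod_{e\in F}f_e$, where $F$ ranges over all sets of pairs, are linearly independent over the ring of polynomials in $x$.*

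## 3 Applications

### 3.1 Kuramoto model with an unknown coupling

Take $d=1$ and $\psi_k(x)=\sin kx$, with phases recorded as real numbers. Assumption 1.1 holds for $N\ge5$. If $p\le N$, the network and the coupling are generically locally identifiable exactly when $ML\ge N-1$. Each further $N$ harmonics cost one more step.

For $N=32$ and $p=16$ we have $D=976$, so $31$ steps are necessary and sufficient for local identifiability. The regression in ORALS needs at least $496$. These are the sizes used in [1, Section 4.3], although the dictionary used there is not analytic at the origin and is outside our assumption.

### 3.2 Elastic networks

For springs of rest length $r_0>0$ in the plane, $f(s)=1-r_0/\sqrt s$ and Theorem 2.6 applies. If every pair may be joined, exactly $\lceil N(N-1)/(4N-6)\rceil\sim N/4$ snapshots are needed to determine the stiffnesses.

For $r_0=0$ the kernel is linear. Then $M$ snapshots act as one configuration in $\mathbb R^{2M}$, and $\lceil(N-1)/2\rceil$ are needed. Thus the nonlinearity asymptotically halves the sample size.

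For $r_0>0$ and a known planar graph, (2.1) shows that two snapshots suffice for every $N$. Three suffice to identify any given network among all planar ones. Indeed, two snapshots leave at most one candidate on each planar graph, and almost every third snapshot rejects the finitely many wrong candidates.

## 4 Conclusion

Under Assumption 1.1, the empirical law of [1] is the exact threshold for generic local identifiability, and dependence along trajectories causes no loss of rank. For undirected networks with a known non-rational kernel in dimension $d\ge2$, the threshold is combinatorial.

We do not know when the extra observation in Theorem 2.3 can be omitted. The conditioning near the threshold remains to be studied, and it may be poor for long trajectories that approach equilibrium. Singular kernels in Theorem 2.1, and rational profiles or $d=1$ in Theorem 2.6, are not covered.

## Appendix A. Theoretical analysis

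We repeatedly use two elementary facts.

* **(P1)** An analytic matrix function on a connected analytic manifold attains its largest rank on an open dense set of full measure.
* **(P2)** If a sequence of matrices converges, its terms eventually have rank at least that of the limit.

Sections A.1–A.4 prove Proposition 2.2.

### A.1 Reduction to linear dynamics

Identify $\mathbf a\in\mathbb S$ with the matrix $A$ that has the same off-diagonal entries and satisfies $A\mathbf 1=0$. Thus $(A\xi)_i=\sum_ja_{ij}(\xi_j-\xi_i)$. We write $A_i$ for the $i$-th row of $A$, and $a_i\in\mathbb R^N$ for the $i$-th row of $\mathbf a$, whose $i$-th entry is zero.

After a change of basis, $f_k(s)=s^{m_k}+O(s^{m_k+1})$ with $0=m_1<\dots<m_p$. Put
$$\gamma_k=2m_k+1,\qquad w_k(\xi)_i=\sum_ja_{ij}|\xi_j-\xi_i|^{\gamma_k-1}(\xi_j-\xi_i).$$
Take $c=(1,0,\dots,0)$ and $x=\epsilon\xi$. As $\epsilon\to0$,
$$\epsilon^{-\gamma_k}\psi_k(\epsilon z)\longrightarrow|z|^{\gamma_k-1}z\tag{A.1}$$
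locally uniformly with all derivatives. Hence $X(t)/\epsilon\to e^{tA}\xi$.

After rescaling, the columns of $J_n$ therefore converge to the derivatives at $t=0$ of the functions $w_k(e^{tA}\xi)$ and $Be^{tA}\xi$, where $B\mathbf 1=0$ and $\langle B_i,a_i\rangle=0$ for all $i$. Since $w_1(\xi)=A\xi$ and $\langle A_i,a_i\rangle=1$, these functions have the same span as
$$Be^{tA}\xi\quad(B\in\mathcal T_A),\qquad w_k(e^{tA}\xi)\quad(2\le k\le p),\tag{A.2}$$
where
$$\mathcal T_A=\{B:\ B\mathbf 1=0,\ \langle B_i,a_i\rangle\text{ does not depend on }i\}.$$

By the *jet* of a function we mean its derivatives at $0$ of orders $0,\dots,n-1$. Let $\delta$ be the largest dimension, over $A\in\mathbb S$ and $\xi$, of the span of the jets of (A.2). By (P2), it suffices to prove
$$\delta\ge\min\{D,nNd\}.\tag{A.3}$$

**The case $nd\le N-2$.** It suffices to make the vectors $\mathbf 1$, $a_i$ and $A^l\xi^\alpha$ ($l<n$, $\alpha\in[d]$) linearly independent for each $i$, where $\xi^\alpha$ is the $\alpha$-th column of $\xi$. The jet of agent $i$ can then be prescribed freely by a row $B_i$ orthogonal to $\mathbf 1$ and $a_i$.

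Let $\mathbf a$ be the directed cycle, so that $a_i=e_{i+1}$ and $A=\mathbf a-I$. Put $\xi^\alpha=A^{(\alpha-1)n}y$. If $y$ is a coordinate vector, the vectors $A^l\xi^\alpha$ span the same space as $nd$ cyclically consecutive coordinate vectors. These can be chosen to avoid $e_{i+1}$, which gives independence for agent $i$ because $nd+1<N$. By (P1), one $y$ works for all $i$.

**Notation for the remaining case.** From now on,
$$K:=nd-(N-2)\ge1,\qquad \nu:=N-1-d\ge2,$$
and (A.3) reads $\delta\ge N(N-2)+\min\{p,NK\}$.

For each agent, we call the $l$-th derivative of the $\alpha$-th coordinate *slot* $\sigma=ld+\alpha\in[nd]$, and we call $l$ its *level*. Put $\sigma_0=d+K$. There are exactly $\nu$ slots $\sigma\ge\sigma_0$.

Given $q\in\mathbb R^{N\times d}$ and $u\in\mathbb R^d$, let $Q\subset\mathbb R^N$ be the span of $\mathbf 1$ and the columns of $q$. Define
$$\mathbb S_\lambda=\{A\in\mathbb S:\ Aq=\lambda q+\mathbf 1u^{\mathsf T}\}.$$
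Let $G(A)$ be the $NK\times(p-1)$ matrix with entries
$$G(A)_{(i,\sigma),k}=(\gamma_k^l-1)\,w_k(q)_{i\alpha},\qquad d<\sigma=ld+\alpha\le\sigma_0,\quad 2\le k\le p.$$
It depends linearly on $A$ through $w_k$. Let $z_*\in\mathbb R^{NK}$ be the coordinate vector of the row $(1,\sigma_0)$.

### A.2 A configuration that interpolates the kernel

**Lemma A.1.** *There are $q$, $u$ and $A^*\in\mathbb S_0$ with the following properties.*

1. *We have $\dim Q=d+1$, and for each $i$ the equation $\sum_{j\ne i}h_j(q_j-q_i)=u$ has a solution with $|h|<1$.*
2. *The matrix $[G(A^*),z_*]$ has rank $\min\{p,NK\}$.*

**Proof.** Write $K=Sd+d'$ with $0\le d'<d$, and put $d''=d-d'\ge1$. The rows of $G$ are the full levels $1,\dots,S$ and the first $d'$ coordinates of level $S+1$.

*The configuration.* In $\mathbb R^{d'}\times\mathbb R^{d''}$, take the parallel planes $\Pi_g=\{e_g\}\times\mathbb R^{d''}$ for $0\le g\le d'$, where $e_0=0$. On $\Pi_g$ place *core* agents $(g,s)$, $s\in\mathbb Z/(2d''+1)$. Agent $1$ is $(0,0)$.

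The integers $2d'+2$ and $2d''+1$ have sum $2d+3$. Hence the number of core agents is
$$(d'+1)(2d''+1)\le\tfrac12(d+1)(d+2)\le N-2 .$$
Place the remaining agents on $\Pi_0$. Two of them, the *twins* $N-1$ and $N$, share one position. All positions are otherwise generic in their planes.

Assign to each agent $i$ a set $H_i$ of $d$ core agents. For core agents, put
$$H_{(g,s)}=\{(g,s+1),\dots,(g,s+d'')\}\cup\{(g',s+1):g'\ne g\}.$$
Put $H_N=H_{(0,d'')}$, and $H_i=H_{(0,0)}$ for every other agent outside the core.

No two agents choose each other, and the twins choose disjoint sets. Thus the $Nd$ pairs $(i,j)$ with $j\in H_i$ give different unordered pairs of positions. By genericity, the distances $r_{ij}=|q_j-q_i|$ for these pairs are positive and distinct.

Among the vectors $q_j-q_i$, $j\in H_i$, the $d''$ vectors within a plane span $\{0\}\times\mathbb R^{d''}$. The other $d'$ project to a basis of $\mathbb R^{d'}$. So these $d$ vectors form a basis of $\mathbb R^d$, and $\dim Q=d+1$. If $d'=0$, rotate the configuration so that one of the vectors $q_j-q_1$, $j\in H_1$, is parallel to the last axis.

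*The network.* Choose a small generic $u$. Then
$$u=\sum_{j\in H_i}h_{ij}(q_j-q_i),\qquad h_{ij}\ne0,\qquad\sum_jh_{ij}^2<1,$$
which proves part 1. Put $a^*_{ij}=h_{ij}$ for $j\in H_i$, and complete each row to unit norm as follows. An agent $i\le N-2$ gives opposite weights to the two twins. Each twin gives a weight to the other. These added weights contribute nothing to $A^*q$ or to $w_k(q)$. In particular, $A^*\in\mathbb S_0$.

*The rank.* By deleting columns, we may assume $p\le NK$. Suppose that $G(A^*)\chi\in\mathbb Rz_*$. We must show $\chi=0$. Put
$$P(r)=\sum_{k\ge2}\chi_k(\gamma_k-1)r^{\gamma_k},\qquad P_l=(1+\vartheta+\dots+\vartheta^{l-1})P,\qquad\vartheta=r\frac d{dr}.$$
The entries of $G(A^*)\chi$ for agent $i$ at level $l$ are coordinates of the vector
$$\sum_{j\in H_i}h_{ij}\,\frac{P_l(r_{ij})}{r_{ij}}\,(q_j-q_i).$$
For $r>0$, the equations $P_1(r)=\dots=P_l(r)=0$ say that $P$ has a zero of order at least $l$ at $r$.

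Thus $G(A^*)\chi=0$ says that $P$ vanishes to order $S$ at all $Nd$ distances, and to order $S+1$ at the $Nd'$ distances between different planes. These are $NK$ zeros, counted with multiplicity.

Allowing a nonzero entry in row $(1,\sigma_0)$ removes only one of these conditions. If $d'\ge1$, this is because the relevant projected vectors of agent $1$ are $e_1,\dots,e_{d'}$. If $d'=0$, it follows from our rotation.

So $P$ has at least $NK-1\ge p-1$ positive zeros. It has at most $p-1$ terms, so Descartes' rule of signs forces $P=0$. Since $\gamma_k\ne1$ for $k\ge2$, we get $\chi=0$. ∎

### A.3 Generic networks with the same translating configuration

Fix $q$ and $u$ from Lemma A.1. Every $A\in\mathbb S_\lambda$ preserves $Q$, so it induces a map $\bar A$ on the $\nu$-dimensional space $\mathbb R^N/Q$. We identify the dual of this space with $Q^\perp$.

Let
$$W_i=\Big\{\omega\in\mathbb R^N:\ \omega_i=0,\ \sum_j\omega_j(q_j-q_i)=0\Big\}.$$
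Its orthogonal complement in $\{\omega_i=0\}$ is $Q\cap\{\omega_i=0\}$. Hence $W_i$ maps isomorphically onto $\mathbb R^N/Q$. For small $\lambda$, the rows of the members of $\mathbb S_\lambda$ are exactly
$$a_i=o_i(\lambda)+\sqrt{1-|o_i(\lambda)|^2}\ \omega^{(i)},\qquad\omega^{(i)}\in W_i,\quad|\omega^{(i)}|=1.\tag{A.4}$$
Here $o_i(\lambda)\in Q$ is the solution of least norm of the constraint on row $i$, and $|o_i(0)|<1$ by Lemma A.1.

So $\mathbb S_0$ is a product of spheres of dimension $\nu-1\ge1$, and is connected. Keeping the $\omega^{(i)}$ fixed extends any $A_0\in\mathbb S_0$ to a continuous family $A_\lambda\in\mathbb S_\lambda$.

**Lemma A.2.** *There is $A_0\in\mathbb S_0$ such that:*

* (a) *$[G(A_0),z_*]$ has rank $\min\{p,NK\}$;*
* (b) *the classes of $a_1,\dots,a_N$ modulo $Q$ are pairwise linearly independent;*
* (c) *$\bar A_0$ is invertible;*
* (d) *$\bar A_0$ has a cyclic vector.*

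**Proof.** By (P1), it suffices to realize each property separately. Lemma A.1 gives (a). By (A.4), the classes of the $a_i$ take all directions independently of one another, which gives (b).

Each row $A_i$ ranges over an ellipsoid that affinely spans a translate of $Q^\perp$. Adding $\beta\in Q^\perp$ to this row adds the rank-one map $\bar e_i\otimes\beta$ to $\bar A$, where $\bar e_i$ is the class of $e_i$. Hence $\det\bar A$ is affine in each row. If it vanished on $\mathbb S_0$, it would vanish on the product of these affine spaces. But $\bar A$ takes every value on that product. This proves (c).

For (d), work with complex eigenspaces, and choose $A\in\mathbb S_0$ minimizing
$$\sum_{\mu\in\mathbb C}\big(\dim\ker(\bar A-\mu)-1\big)_+ .$$
Suppose that $\dim\ker(\bar A-\mu_0)\ge2$. Choose $i$ with $\bar e_i\notin\operatorname{range}(\bar A-\mu_0)$. Move row $i$ within its ellipsoid by a vector $\beta$ that annihilates none of the eigenspaces of $\bar A$. This is possible because the ellipsoid is not covered by finitely many proper affine subspaces.

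For every eigenvalue $\mu$ of $\bar A$, we then have
$$\operatorname{range}(\bar A+\bar e_i\otimes\beta-\mu)=\operatorname{range}(\bar A-\mu)+\mathbb C\bar e_i .$$
The corank therefore does not increase at any eigenvalue, and it decreases at $\mu_0$. At every other $\mu$ it is at most one. This contradicts minimality. So all eigenspaces are one-dimensional, which is equivalent to (d). ∎

### A.4 Separation of time scales

**Proof of Proposition 2.2.** Take $A_0$ from Lemma A.2 and extend it to $A_\lambda$ by (A.4).

*Step 1: the fast initial data.* Let $\kappa\in Q^\perp$ be cyclic for the transpose of $\bar A_0$, with $\langle\kappa,a_i\rangle\ne0$ for all $i$. By (b) and (d), such $\kappa$ form an open dense set. Define $\eta\in\mathbb R^N/Q$ by
$$\langle\kappa,\eta\rangle=1,\qquad\langle\kappa,\bar A_0^s\eta\rangle=0\quad(1\le s<\nu).$$
The vectors $\eta,\bar A_0\eta,\dots,\bar A_0^{\nu-1}\eta$ form a basis. Indeed, by (c) a nontrivial relation among them could be divided by its lowest power of $\bar A_0$, and pairing with $\kappa$ would give a contradiction.

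For each coordinate $\alpha$, the slots $\sigma\ge\sigma_0$ occupy a run of consecutive levels, possibly empty. Choose $y_\alpha\in\mathbb R^N$ representing $\bar A_0^{s_\alpha}\eta$, with integers $s_\alpha$ that place these runs end to end, starting with the run of $\sigma_0$. For $\sigma=ld+\alpha$, put
$$Y_\sigma(\lambda)=A_\lambda^ly_\alpha\bmod Q .$$
Then the $Y_\sigma(0)$, $\sigma\ge\sigma_0$, are the above basis in some order, and $Y_{\sigma_0}(0)=\eta$.

For small $\lambda$, the $Y_\sigma(\lambda)$, $\sigma\ge\sigma_0$, still form a basis. Let $\kappa_\sigma(\lambda)\in Q^\perp$ be the dual basis. It is continuous in $\lambda$, and $\kappa_{\sigma_0}(0)=\kappa$.

*Step 2: small fast modes.* Fix a small $\lambda>0$ and put $\Lambda=\lambda^{-1/d}$. The configuration $\tilde q=q+\lambda^{-1}\mathbf 1u^{\mathsf T}$ satisfies $A_\lambda\tilde q=\lambda\tilde q$. Let $y$ be the matrix with columns $\Lambda^\alpha y_\alpha$.

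In (A.2), take $A=A_\lambda$ and $\xi=\tilde q+\epsilon y$. Divide level $l$ of every jet by $\lambda^l$, and let $\epsilon\to0$. We obtain three families of limiting vectors.

* **(I)** *The vector equal to $Z$ at every level, for any $Z\in\mathbb R^{N\times d}$.* Since $a_i\notin Q$, there is $B\in\mathcal T_{A_\lambda}$ with $Bq=Z$. Then $Be^{tA}\xi\to e^{\lambda t}Z$.
* **(II)** *The vector equal to $\gamma_k^lw_k(q)$ at level $l$, for $k\ge2$.* This follows from the translation invariance and homogeneity of $w_k$.
* **(III)** *The vector with entry $\Lambda^\sigma\langle B_i,Y_\sigma(\lambda)\rangle$ at $(i,\sigma)$, for any $B\in\mathcal T_{A_\lambda}$ with all rows in $Q^\perp$.* For such $B$ we have $\epsilon^{-1}Be^{tA}\xi=Be^{tA}y$.

By (P2), the span of these vectors has dimension at most $\delta$.

*Step 3: slow dilation.* Let $\lambda\to0$, so that $\Lambda\to\infty$. In the following choices of $B$, the vectors $a_i$ and $\kappa_\sigma$ are evaluated at $\lambda$.

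For $\sigma>\sigma_0$, take in (III) the matrix whose only nonzero row is
$$B_i=\Lambda^{-\sigma}\Big(\kappa_\sigma-\frac{\langle\kappa_\sigma,a_i\rangle}{\langle\kappa_{\sigma_0},a_i\rangle}\,\kappa_{\sigma_0}\Big).$$
This row is orthogonal to $a_i$, so $B\in\mathcal T_{A_\lambda}$. The resulting vector equals $1$ at $(i,\sigma)$, vanishes in the other slots above $\sigma_0$, and is $O(\Lambda^{\sigma_0-\sigma})$ elsewhere. It converges to the coordinate vector of $(i,\sigma)$.

Next take $B_i=\Lambda^{-\sigma_0}\kappa_{\sigma_0}/\langle\kappa_{\sigma_0},a_i\rangle$ for all $i$. Again $B\in\mathcal T_{A_\lambda}$. The resulting vector converges to the vector $z(\kappa)$ supported in slot $\sigma_0$, with entries $1/\langle\kappa,a_i\rangle$.

*Step 4: counting.* The coordinate vectors from Step 3 contribute $N(\nu-1)$ dimensions and eliminate all slots above $\sigma_0$. Family (I) contributes $Nd$ more and eliminates level $0$. This turns family (II) into the columns of $G(A_0)$. Since $N(\nu-1)+Nd=N(N-2)$, (P2) gives
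$$\delta\ge N(N-2)+\operatorname{rank}[G(A_0),z(\kappa)].$$

By (b), the linear forms $\kappa\mapsto\langle\kappa,a_i\rangle$ on $Q^\perp$ are pairwise non-proportional. Their reciprocals have different polar hyperplanes and are therefore linearly independent. Hence the vectors $z(\kappa)$ span all vectors supported in slot $\sigma_0$, including $z_*$.

If $z_*$ lies outside the range of $G(A_0)$, then so does some $z(\kappa)$. In either case, (a) shows that the last rank is at least $\min\{p,NK\}$ for some $\kappa$. This proves (A.3). ∎

**Proof of Remark 2.4.** The scaling symmetry bounds the rank by $N(N-1)+p-1$. Every $B$ with $B\mathbf 1=0$ is now allowed in (A.2). For $nd\le N-1$, use the directed cycle as in Section A.1, omitting $a_i$.

For $nd\ge N$, the rows $B_i=\Lambda^{-\sigma}\kappa_\sigma$ in Step 3 give all coordinate vectors with $\sigma\ge\sigma_0$. Use the configuration of Lemma A.1 with $K-1$ in place of $K$. The same count of zeros shows that the corresponding matrix $G$ has rank $\min\{p-1,N(K-1)\}$, and this replaces (a). The total is $\min\{N(N-1)+p-1,\,nNd\}$. Section A.5 then applies unchanged. ∎

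### A.5 From derivatives to discrete observations

**Proof of Theorem 2.1.** By (P1), it suffices to find one point at which the rank is $\varrho=\min\{D,MLNd\}$. Take $(\theta,x)$ from Proposition 2.2 with $n=ML$, and put $x^m=X((m-1)\tau)$.

The matrix $J_L(\theta,x^m)$ consists of the derivatives of $V$ of order less than $L$ at time $(m-1)\tau$. Consider the divided differences of $V$ on these $M$ nodes, each repeated $L$ times. They are linear combinations of those derivatives, and they converge to $V^{(l)}(0)/l!$, $l<ML$, as $\tau\to0$. By (P2), we can fix $\tau>0$ so that the stacked matrix
$$\mathbf J=\big(J_L(\theta,x^m)\big)_{m\in[M]}$$
has rank $\varrho$.

We next show that $d\mathcal F_{\mathbf x}(\theta)$ has rank $\varrho$ when the time step $h$ is small. Write $b=b_\theta$ and $v=\partial_\theta b_\theta$, and consider one trajectory.

*Euler data.* The derivatives $U_l=\partial_\theta X_l$ satisfy
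$$U_0=0,\qquad U_{l+1}=(I+h\nabla b(X_l))U_l+h\,v(X_l).\tag{A.5}$$
So $(U_l)_{1\le l\le L}$ and $(v(X_l))_{0\le l<L}$ have the same row space. The $l$-th difference quotient of the latter sequence is $(\mathcal D_h^lv)(X_0)$, where
$$\mathcal D_hg(x)=\frac{g(x+hb(x))-g(x)}h=\int_0^1b(x)\cdot\nabla g(x+shb(x))\,ds .$$
The function $\mathcal D_h^lv$ is smooth in $(h,x)$ and equals $(b\cdot\nabla)^lv$ at $h=0$. Hence these difference quotients converge to the blocks of $J_L$.

*Exact data.* The derivative $U(t)=\partial_\theta X(t)$ satisfies $U(0)=0$ and $v(X(t))=\dot U-\nabla b(X)U$. Difference quotients of $U(0),U(h),\dots,U(Lh)$ converge to $U^{(l)}(0)$, $1\le l\le L$. By Leibniz' rule, the rows of $J_L$ are linear combinations of the rows of these limits.

In both cases, stacking over $m$ and applying (P2) gives rank at least $\operatorname{rank}\mathbf J=\varrho$ for small $h$.

Finally, the data for $(\mathbf a,c)$ with step $h$ equal the data for $(\mathbf a,hc/\Delta t)$ with step $\Delta t$. This rescaling is a diffeomorphism of $\Theta$, so rank $\varrho$ is attained with the prescribed step. ∎

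### A.6 Uniqueness and stability

**Lemma A.3.** *For almost every $(\theta,x)$ and each $i$, the $(N-1)p$ functions $t\mapsto\psi_k(X^j(t)-X^i(t))$, with $j\ne i$ and $k\in[p]$, are linearly independent.*

**Proof.** We may take $i=1$. By (P1), it suffices to find one case in which the derivatives at $0$ of orders less than $(N-1)p$ are independent. By (A.1) and (P2), we may use linear dynamics and the kernels $|z|^{\gamma_k-1}z$.

Put $a_{12}=a_{21}=1$, and $(a_{j1},a_{j2})=(\cos\beta_j,\sin\beta_j)$ for $j\ge3$. Start from $\xi_1=0$, $\xi_2=\epsilon e_1$ and $\xi_j=e_1$ for $j\ge3$. Divide the functions with $j=2$ by $\epsilon^{\gamma_k}$, and let $\epsilon\to0$.

The limits are $e^{-\gamma_k\mu_jt}e_1$, where $\mu_2=2$ and $\mu_j=\cos\beta_j+\sin\beta_j$ for $j\ge3$. For generic $\beta_j$ the exponents are distinct, so their Vandermonde matrix is invertible. ∎

**Proof of Theorem 2.3.** We discard the null set where $c=0$ or $\mathbf a$ lies on the boundary of $\mathcal M$. For an admissible $\theta'$, the equalities $a_{ij}c_k=a'_{ij}c'_k$ for all $i,j,k$ then imply $\theta'=\theta$, because the rows are nonnegative unit vectors. The exceptional sets below are projections of locally closed sets. They are therefore $\sigma$-compact, and Fubini's theorem applies.

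*Part 1.* By Theorem 2.1, the data map is a submersion at almost every point.

*Part 2.* For almost every $\mathbf x$, the set $\mathcal C\subset\Theta$ where $\mathcal F_{\mathbf x}$ is not an immersion is null. Since $\mathcal F_{\mathbf x}$ is locally Lipschitz, $\mathcal F_{\mathbf x}(\mathcal C)$ has zero $D$-dimensional Hausdorff measure. Off $\mathcal C$ the map is locally bi-Lipschitz, so $\mathcal F_{\mathbf x}^{-1}(\mathcal F_{\mathbf x}(\mathcal C))$ is also null. For $\theta$ outside this set, the map is an immersion at every point of the fiber through $\theta$. Both claims follow.

*Part 3.* By part 2, countably many candidates $\theta'\ne\theta$ remain. Suppose that one of them produced the entire first trajectory. Then for each $i$,
$$\sum_{j,k}(a_{ij}c_k-a'_{ij}c'_k)\,\psi_k(X^j(t)-X^i(t))\equiv0,$$
contradicting Lemma A.3. By analyticity in time, each candidate therefore matches the true trajectory at only countably many times.

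*Part 4.* The first $M_*$ trajectories leave countably many candidates $\theta'\ne\theta$. For each of them, $b_{\theta'}-b_\theta$ is not identically zero: placing every agent except $j$ at the origin isolates $a'_{ij}\Phi'-a_{ij}\Phi$. Its zero set is therefore null. For almost every $x^{M_*+1}$, the first step of that trajectory rejects all these candidates.

For stability, let $\mathcal R(\theta',\widetilde X)$ be the vector of residuals in the loss. The map $\mathcal R(\cdot,X)$ vanishes only at $\theta$ on the admissible set, and its differential there is injective by (A.5). Compactness gives
$$|\theta'-\theta|\le C_1|\mathcal R(\theta',X)|\qquad\text{on }\mathcal M\times\{|c'|\le R\}.$$
On the same set, $|\mathcal R(\theta',\widetilde X)-\mathcal R(\theta',X)|\le C_2\varepsilon$. Hence
$$|\mathcal R(\widehat\theta,X)|\le|\mathcal R(\theta,\widetilde X)|+C_2\varepsilon\le2C_2\varepsilon ,$$
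which completes the proof. ∎

## Appendix B. Connection with rigidity

**Proof of Proposition 2.7.** Suppose that
$$P_0+f_{12}P_1\equiv0,\tag{B.1}$$
where $P_0$ and $P_1$ are polynomials in $x$ and in the $f_e$ with $e\ne12$. We show that $P_1\equiv0$, and hence $P_0\equiv0$. The proposition follows by applying this to one pair after another.

Since $d\ge2$, the set of configurations of distinct points is connected. It therefore suffices to work in the region $1<|x_1|<2$, $3<|x_2|<4$, with $y=(x_3,\dots,x_N)$ in the ball $|y|<1/2$. Write
$$P_s=\sum_\alpha h_\alpha(y)\,g_{s\alpha}(x),\qquad s=0,1,$$
where the $g_{s\alpha}$ are polynomials in $x$ and in $f_{1j},f_{2j}$ for $j\ge3$.

*Step 1.* Suppose first that the $h_\alpha$ are arbitrary functions analytic on the whole ball. Expand (B.1) in powers of $y$. Since $f_{12}$ does not depend on $y$, each pair of Taylor coefficients satisfies $T_0+f_{12}T_1=0$. Here $T_0$ and $T_1$ are polynomials in $x_1,x_2$ and in derivatives of $f$ at $|x_1|^2$ and $|x_2|^2$.

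Fix $x_1$, and let $x_2$ run over a circle centered at the origin in a plane containing $x_1$. Then $T_0$ and $T_1$ are trigonometric polynomials in the angle $\varphi$ between the two points, and
$$f_{12}=f\big(|x_1|^2+|x_2|^2-2|x_1||x_2|\cos\varphi\big).$$
If $T_1\not\equiv0$ on the circle, multiply the relation by $T_1(-\varphi)$. The product $T_1(\varphi)T_1(-\varphi)$ is even and nonzero, and the relation shows that $T_0(\varphi)T_1(-\varphi)$ is even too. Both are therefore polynomials in $\cos\varphi$. This makes $f$ rational on an interval, hence on $(0,\infty)$, a contradiction.

Every pair $(x_1,x_2)$ lies on such a circle. So all Taylor coefficients of $P_1$ vanish, and $P_1\equiv0$.

*Step 2.* In general the $h_\alpha$ may be singular where points coincide. The functions $u_\alpha=g_{0\alpha}+f_{12}g_{1\alpha}$, however, are analytic for $y$ in the whole ball.

Let $r$ be the largest dimension, over $y$, of the span of the functions $u_\alpha(\cdot,\cdot,y)$. Choose $r$ evaluation points $(x_1,x_2)$ and an $r\times r$ minor $\Delta(y)\not\equiv0$ of the evaluation matrix. Where $\Delta(y)\ne0$, Cramer's rule gives a basis of the linear relations among the $u_\alpha(\cdot,\cdot,y)$ whose entries are minors.

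These relations are analytic on the ball, and they hold throughout it by continuity. By Step 1, each of them is also a relation among the $g_{1\alpha}$. By (B.1), the vector $(h_\alpha(y))_\alpha$ is a combination of them whenever it is defined and $\Delta(y)\ne0$. Hence $P_1\equiv0$. ∎

**Proof of Theorem 2.6.** The velocities are obtained by multiplying the row vector of weights by
$$\big[\operatorname{diag}(f_e(x^1))\,\mathbf R(x^1)\ \big|\ \cdots\ \big|\ \operatorname{diag}(f_e(x^M))\,\mathbf R(x^M)\big].$$
Choose $|E|$ columns, and let $C_m$ be those in block $m$. The Laplace expansion of the corresponding minor is
$$\sum_{\substack{E=F_1\sqcup\dots\sqcup F_M\\|F_m|=|C_m|}}\pm\prod_{m=1}^M\Big(\det\mathbf R(x^m)_{F_m,C_m}\prod_{e\in F_m}f_e(x^m)\Big).\tag{B.2}$$
If the map is injective, some such minor has a nonzero term. That term partitions $E$ into $M$ sets that are $d$-independent.

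Conversely, given such a partition, choose the $C_m$ so that the determinants in its term are nonzero polynomials. By Proposition 2.7, for each $m$ the nonzero factors in (B.2) that belong to different sets $F_m$ are linearly independent functions of $x^m$. Their products over $m$ are then linearly independent, so (B.2) is not identically zero. By (P1), it is nonzero almost everywhere.

For (2.1) we use two published results. Edmonds [16] showed that the ground set of a matroid with rank function $\operatorname{rk}$ is a union of $M$ independent sets if and only if $|F|\le M\operatorname{rk}F$ for every subset $F$. Lovász and Yemini [17] showed that for $d=2$,
$$\operatorname{rk}F=\min\sum_s\big(2|V(F_s)|-3\big),$$
where the minimum is over partitions of $F$ into nonempty sets $F_s$, and $V(F_s)$ is the set of endpoints of $F_s$. Edmonds' condition is therefore equivalent to $|E(U)|\le M(2|U|-3)$ for all $U$ with $|U|\ge2$. ∎
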